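# A SHORT PROOF OF THE HÄRDLE–NIXDORF THEOREM ON SEQUENTIAL ESTIMATION OF A REGRESSION ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Härdle and Nixdorf (1986) estimate the zero of a regression function by a kernel version of the Robbins–Monro procedure. Their main theorem asserts asymptotic normality when sampling is ended by a fixed-width rule, and its proof rests on an invariance principle for stochastic approximation. We give a short direct proof for gains $1/n$ and bandwidths $n^{-\gamma}$, $1/5\le\gamma<1/3$, the range covered by their argument. We use the smoothness, moment and slope conditions which that argument needs, and correct some slips in the printed statement. For $\gamma=1/3$, a separate argument based on the martingale functional central limit theorem shows that the limit law persists while the coverage probability tends to zero.

*Subject classifications:* Primary 62L20; secondary 62L12, 62G05.

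*Keywords and phrases:* Stochastic approximation, kernel regression, stopping times, fixed-width confidence intervals.

## 1. Introduction

Suppose that independent copies $(X_n,Y_n)$ of a pair $(X,Y)$ with density $f(x,y)$ arrive one at a time, and that the zero $\theta$ of $E(Y\mid X=x)$ is sought. Put

$$g(x)=\int yf(x,y)\,dy,\qquad v(x)=\int y^2f(x,y)\,dy .$$

Where the density of $X$ is positive, $g$ has the same zeros as the regression function. Given a kernel $K$, positive null sequences $a_n,h_n$ and a starting value $Z_1$ independent of the data, Härdle and Nixdorf (1986), hereafter HN, use the recursion

$$Z_{n+1}=Z_n-a_nG_n,\qquad G_n=h_n^{-1}K(U_n)Y_n,\qquad U_n=(Z_n-X_n)/h_n. \tag{1}$$

Their main result, Theorem 3, is a normal limit law for $Z_{N(d)}$, where $N(d)$ is the time at which the estimated half-width of a confidence interval falls to $d$. We prove it together with their Theorems 1 and 2, keeping their numbering. Their companion procedure for extrema is not treated.

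The proof has two parts. First, an elementary lemma on real sequences gives consistency and, applied once more, a crude rate. After that the recursion telescopes to a martingale. Second, we compute the characteristic function of this martingale *directly at the stopping time*, so that a random sample size costs no more than a fixed one. No functional limit theorem, truncation, or bound on fluctuations near the stopping time is needed. No martingale central limit theorem or result on stochastic approximation is quoted either. Beyond elementary facts, we use only the convergence of $L^2$-bounded martingales and Lévy's continuity theorem.

HN rely on an unpublished extension by Berger (1980) of the invariance principle of Walk (1977). Nazin, Polyak and Tsybakov (1989) later studied convergence rates for (1). In the general theory, Fabian (1968) gives normality at fixed sample sizes. Random sample sizes are usually reached through a functional limit theorem, as in McLeish (1976), or through the condition of Anscombe (1952).

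Closest to our first part are the almost sure representations of Kersting (1977), Ruppert (1982) and Zhang (2016). Zhang also obtains a crude rate before linearizing, by estimating products of the coefficients; here only the monotonicity of such products is used. Lemma 1 is a variant of Kronecker's lemma, and a related form is Lemma 10 of Karandikar, Rao and Vidyasagar (2025). The compensated exponential in our second part is a classical device (Brown, 1971), stopped as in Wald's identity; see Helland (1982) for general limit theorems for stopped martingales. The treatment of $N(d)$ follows Chow and Robbins (1965). Our contribution is to combine these devices into a short and complete proof.

Section 2 states the results and proves consistency. Section 3 gives an example, and Section 4 contains the remaining proofs.

## 2. Results

The zero is identified by

(H1) $EY^2<\infty$, $g$ is Lipschitz with constant $L$, and $(x-\theta)g(x)>0$ for $x\ne\theta$.

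For the kernel we require

(H2) $K$ is bounded, $\int K=1$, $\int uK(u)\,du=0$ and $\int u^2|K(u)|\,du<\infty$.

Let $\mathcal F_n$ be generated by $Z_1$ and the first $n$ pairs, and let $E_n=E(\cdot\mid\mathcal F_n)$. The letter $C$ denotes nonrandom constants. For a function $J$, substitution gives

$$
\begin{aligned}
E_{n-1}[J(U_n)Y_n]&=h_n\int J(u)\,g(Z_n-h_nu)\,du,\\
E_{n-1}[J(U_n)Y_n^2]&=h_n\int J(u)\,v(Z_n-h_nu)\,du,
\end{aligned}\tag{2}
$$

whenever the variable on the left is integrable or nonnegative. Under (H1) and (H2) we have $EG_n^2\le Ch_n^{-2}$. If $v$ is bounded, (2) improves this to $EG_n^2\le Ch_n^{-1}$.

**Theorem 1.** *Assume (H1), (H2) and*

$$\sum a_n=\infty,\qquad\sum a_nh_n<\infty,\qquad\sum a_n^2EG_n^2<\infty .$$

*Then $Z_n\to\theta$ almost surely. If $EZ_1^2<\infty$, the convergence also holds in quadratic mean.*

We prove this at once, since the same argument will give the rate.

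**Lemma 1.** *Let $u_{n+1}=(1-c_n)u_n+e_n$, where $0\le c_n\le1$ eventually and $\sum e_n$ converges. Then $u_n$ converges. If $\sum c_n=\infty$, its limit is zero.*

*Proof.* Take $j$ large and iterate from $j$ to $n$. The coefficient of $e_k$ is $\prod_{k<i\le n}(1-c_i)$, which lies in $[0,1]$ and is nondecreasing in $k$. Summation by parts therefore gives

$$\Big|u_{n+1}-u_j\prod_{i=j}^n(1-c_i)\Big|\le\delta_j:=\sup_{j\le k\le l}|e_k+\dots+e_l| . \tag{3}$$

The product converges as $n\to\infty$, to zero if $\sum c_n=\infty$. Since $\delta_j\to0$, both claims follow. □

*Proof of Theorem 1.* Put $x_n=Z_n-\theta$ and write $g(Z_n)=B_nx_n$ with $0\le B_n\le L$. When $x_n=0$, take $B_n=g'(\theta)$ if this exists, and $B_n=0$ otherwise. With $\xi_n=G_n-E_{n-1}G_n$, (1) and (2) give

$$x_{n+1}=(1-a_nB_n)x_n-a_n(r_n+\xi_n),\qquad r_n=\int K(u)\{g(Z_n-h_nu)-g(Z_n)\}\,du. \tag{4}$$

Here $|r_n|\le Ch_n$, and the partial sums of $\sum a_n\xi_n$ form an $L^2$-bounded martingale. By Lemma 1, $x_n$ converges almost surely. If the limit were nonzero, $B_n$ would have a positive limit by (H1). Then $\sum a_nB_n=\infty$, and Lemma 1 would make the limit zero, a contradiction.

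For the last claim, fix $j$ with $a_nL\le1$ for all $n\ge j$. By (3), $\sup_{n\ge j}|x_n|\le|x_j|+\delta_j$. This bound is square integrable by Doob's inequality, so dominated convergence applies. □

From now on,

$$a_n=n^{-1},\qquad h_n=n^{-\gamma},\qquad\beta=(1-\gamma)/2 .$$

The limit law needs two further conditions.

(H3) $g$ is twice continuously differentiable near $\theta$, and $A:=g'(\theta)>\beta$.

(H4) $EY^4<\infty$, $v$ is bounded, and $v$ is continuous and positive at $\theta$.

Define

$$\lambda=A-\beta,\qquad\tau^2=v(\theta)\int K^2,\qquad\sigma^2=\frac{\tau^2}{2\lambda},\qquad
b=\begin{cases}-\dfrac{g''(\theta)}{2\lambda}\displaystyle\int u^2K(u)\,du,&\gamma=1/5,\\[2mm]0,&\gamma>1/5.\end{cases}$$

**Theorem 2.** *Assume (H1)–(H4) and $1/5\le\gamma\le1/2$. Let $N_j$ be finite $(\mathcal F_n)$-stopping times such that $N_j/n_j\to1$ in probability, for some integers $n_j\to\infty$. Then*

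$$N_j^{\beta}(Z_{N_j}-\theta)\xrightarrow{\mathcal L}\mathcal N(b,\sigma^2).$$

The choice $N_j=j$ gives Theorem 2 of HN. To estimate $\sigma^2$ we also assume

(H5) $K$ is locally absolutely continuous and $\int K'^2<\infty$.

The estimators of $v(\theta)$ and $A$ are

$$S_{1n}=\frac1n\sum_{k\le n}G_kY_k,\qquad S_{2n}=\frac1n\sum_{k\le n}D_k,\qquad\text{where } D_k=h_k^{-2}K'(U_k)Y_k .$$

Put $s_n=S_{1n}^+\int K^2/(2S_{2n}-2\beta)$ if $S_{2n}>\beta$, and $s_n=0$ otherwise. For $0<\alpha<1$ let $z$ be the standard normal $(1-\alpha/2)$-quantile, and set

$$N(d)=\inf\{n\ge1:\ s_n+n^{-1}\le n^{2\beta}d^2/z^2\}. \tag{5}$$

**Theorem 3.** *Assume (H1)–(H5) and $1/5\le\gamma<1/3$. As $d\to0$, we have $dN(d)^\beta\to z\sigma$ almost surely, and*

$$N(d)^{\beta}(Z_{N(d)}-\theta)\xrightarrow{\mathcal L}\mathcal N(b,\sigma^2). \tag{6}$$

*If $\gamma>1/5$, then $P(|Z_{N(d)}-\theta|\le d)\to1-\alpha$.*

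**Remark 1.** Besides the conditions listed in their Theorem 3, the proof in HN uses their (A4.1), (A6.1) and (A7). These make $g$ and $v$ Lipschitz and integrable, hence bounded, and their (A1) gives $v(\theta)>0$. Their setting is therefore contained in ours, subject to the following corrections and conventions.

- They print $A>1/4$. One needs $A>\beta$, since otherwise their variance formula is negative or undefined.
- They print $b$ with the opposite sign. The minus sign comes from the subtraction of $r_n$ in (4).
- Their (A5.2) asks for a differentiable $K$ with $\int|u|K'^2<\infty$. This implies (H5) once $K'$ is square integrable near zero, as it is for every $C^1$ kernel. We regard that as implicit, since it is needed for $D_k$ to have finite variance.
- Taking the positive part of $S_{1n}$ changes nothing when $K\ge0$. Without it, a signed kernel can give $s_1+1\le0$ with positive probability, and then $N(d)=1$ for every $d$.
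- We use $z^2$ in (5), as in their Remark 2. The $z$ in their definition of the rule amounts to rescaling $d$.

**Remark 2.** The statement of Theorem 3 in HN includes $\gamma=1/3$. Their Remark 1 excludes this value, and their proof does not cover it, because $S_{2n}$ is then inconsistent. For completeness we settle it separately. Theorems 1–3 do not depend on this supplement.

**Theorem 4.** *Assume (H1)–(H5) and $\gamma=1/3$. Then (6) still holds, but $P(|Z_{N(d)}-\theta|\le d)\to0$ as $d\to0$.*

## 3. An Example

Let $Y=c(X-\theta)+\varepsilon$, where $X$ and $\varepsilon$ are independent with standard normal density $\varphi$. Then

$$g(x)=c(x-\theta)\varphi(x),\qquad v(x)=\{1+c^2(x-\theta)^2\}\varphi(x).$$

Take $K(u)=\frac34(1-u^2)^+$, the kernel of the simulations in HN. It is not differentiable at $\pm1$, but it satisfies (H2) and (H5). The other conditions hold when $A=c\varphi(\theta)>\beta$. We obtain $\sigma^2=3\varphi(\theta)/(10\lambda)$ and, for $\gamma=1/5$, $b=\theta A/(5\lambda)$. For $\theta=0$, $A=1$, $\gamma=1/4$ and $\alpha=0.05$, Theorem 3 gives $N(d)\sim(z\sigma/d)^{8/3}$ with $z\sigma\approx0.86$.

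## 4. Proofs

Lemmas 2 and 3 assume the conditions of Theorem 2. Since $EG_n^2\le Cn^\gamma$, Theorem 1 gives $x_n\to0$, and hence $B_n\to A$, almost surely. Both lemmas concern the martingale

$$M_n=\sum_{k\le n}k^{A-1}\xi_k=\sum_{k\le n}k^{\lambda-1/2}\eta_k,\qquad\eta_k=h_k^{1/2}\xi_k .$$

**Lemma 2.** *Almost surely, $n^\beta x_n=b-n^{-\lambda}M_n+o(1)$.*

*Proof.* For $x$ near $\theta$ and all real $s$,

$$|g(x+s)-g(x)-sg'(x)|\le Cs^2 .$$

This follows from Taylor's formula for small $s$ and from the Lipschitz condition otherwise. As $\int uK=0$, dominated convergence in (4) gives $h_n^{-2}r_n\to\frac12g''(\theta)\int u^2K$. Now $\beta\le2\gamma$, with equality only for $\gamma=1/5$. Hence

$$n^\beta r_n\to-\lambda b. \tag{7}$$

For $n\ge2$, the sequence $u_n=(n-1)^{\beta/2}x_n$ satisfies the recursion of Lemma 1 with

$$1-c_n=(1-1/n)^{-\beta/2}(1-B_n/n),\qquad e_n=-n^{\beta/2-1}(r_n+\xi_n).$$

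Here $nc_n\to A-\beta/2>0$. The series $\sum e_n$ converges almost surely, by (7) and because $E(n^{\beta/2-1}\xi_n)^2\le Cn^{-1-\beta}$. Thus $u_n\to0$, and so

$$g(Z_n)-Ax_n=O(x_n^2)=o(n^{-\beta}).$$

Insert this and (7) into (4), and multiply by $n^A$. Since $n^A(1-A/n)=(n-1)^A+O(n^{A-2})$ and $A-2<\lambda-1$, we get

$$n^Ax_{n+1}-(n-1)^Ax_n=-n^{A-1}\xi_n+(\lambda b+o(1))\,n^{\lambda-1}.$$

Summing and dividing by $n^\lambda$ proves the claim with $x_{n+1}$ in place of $x_n$. Finally, $n^\beta|x_{n+1}-x_n|\le Cn^{-\beta}|Y_n|\to0$ almost surely by Borel–Cantelli, because $\beta\ge1/4$ and $EY^4<\infty$. □

**Lemma 3.** *With $N=N_j$ and $n=n_j$, we have $n^{-\lambda}M_N\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.*

*Proof.* By (2),

$$E_{k-1}\eta_k^2=\int K^2(u)\,v(Z_k-h_ku)\,du-h_k\{g(Z_k)+r_k\}^2 .$$

This lies in $[0,C]$ and tends to $\tau^2$ almost surely, hence in $L^1$. The variables $K(U_k)Y_k$ tend to zero in $L^2$ by (2). They are bounded by $C|Y_k|$, so their fourth powers are uniformly integrable and they tend to zero in $L^4$. Therefore $E\eta_k^4=o(h_k^{-2})=o(k)$, and Cauchy–Schwarz gives $E|\eta_k|^3=o(k^{1/2})$.

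Fix $t$ and put $w_k=tn^{-\lambda}k^{\lambda-1/2}$ for $k\le2n$. Then $|w_k|\le Ck^{-1/2}$, $\sum_{k\le2n}w_k^2\le C$, and $w_k\to0$ for each fixed $k$. By Taylor's formula,

$$E\big|E_{k-1}e^{iw_k\eta_k}-e^{-\tau^2w_k^2/2}\big|
\le w_k^2E|E_{k-1}\eta_k^2-\tau^2|+|w_k|^3E|\eta_k|^3+\tau^4w_k^4\le\epsilon_kw_k^2, \tag{8}$$

where $\epsilon_k\to0$ does not depend on $n$. For $0\le k\le2n$ define

$$Q_k=\tau^2\sum_{l\le k}w_l^2,\qquad\Lambda_k=\exp\big(itn^{-\lambda}M_k+Q_k/2\big).$$

Then $\Lambda_0=1$ and

$$\Lambda_k-\Lambda_{k-1}=\Lambda_{k-1}e^{\tau^2w_k^2/2}\big(e^{iw_k\eta_k}-e^{-\tau^2w_k^2/2}\big),$$

where the factor before the bracket is $\mathcal F_{k-1}$-measurable and bounded by $C$. Let $\nu=\min(N,2n)$. Because $\{k\le N\}\in\mathcal F_{k-1}$, (8) gives

$$|E\Lambda_\nu-1|=\Big|\sum_{k\le2n}E\big[1_{\{k\le N\}}E_{k-1}(\Lambda_k-\Lambda_{k-1})\big]\Big|\le C\sum_{k\le2n}\epsilon_kw_k^2\to0 .$$

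Since $N/n\to1$ in probability, $P(\nu=N)\to1$, and the bounded variables $Q_\nu$ tend in probability to $t^2\tau^2/(2\lambda)=t^2\sigma^2$. Hence $E\exp(itn^{-\lambda}M_N)\to e^{-t^2\sigma^2/2}$. □

**Proof of Theorem 2.** Since $N_j\to\infty$ in probability, the remainder in Lemma 2, evaluated at $N_j$, tends to zero in probability. Lemma 3 and Slutsky's theorem finish the proof. □

**Proof of Theorem 3.** By (2) and dominated convergence, almost surely,

$$
\begin{aligned}
E_{k-1}(G_kY_k)&=\int K(u)\,v(Z_k-h_ku)\,du\to v(\theta),\\
E_{k-1}D_k&=h_k^{-1}\int K'(u)\,g(Z_k-h_ku)\,du=\int K(u)\,g'(Z_k-h_ku)\,du\to A .
\end{aligned}\tag{9}
$$

The integration by parts has no boundary terms, because $K$ is bounded and the integrable Lipschitz function $g$ vanishes at infinity.

Moreover, $E(G_kY_k)^2\le Ck^{2\gamma}$ by (H4), and $ED_k^2\le Ck^{3\gamma}$ by (2) and (H5). As $3\gamma<1$, the martingale series $\sum k^{-1}(V_k-E_{k-1}V_k)$ converges almost surely both for $V_k=G_kY_k$ and for $V_k=D_k$. Kronecker's lemma and (9) give $S_{1n}\to v(\theta)$ and $S_{2n}\to A$. Thus $s_n\to\sigma^2>0$ almost surely.

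It follows that the stopping time $N=N(d)$ is finite. Since $s_n\ge0$, (5) forces $N^{1+2\beta}\ge z^2/d^2$, so $N\to\infty$ as $d\to0$. By the minimality of $N$,

$$s_N+\frac1N\le\frac{N^{2\beta}d^2}{z^2}<\Big(\frac N{N-1}\Big)^{2\beta}\Big(s_{N-1}+\frac1{N-1}\Big).$$

Hence $dN^\beta\to z\sigma$ almost surely. For any sequence $d_j\to0$, Theorem 2 applies with $n_j=\lceil(z\sigma/d_j)^{1/\beta}\rceil$ and gives (6). If $\gamma>1/5$, then $b=0$, and the coverage probability $P(N^\beta|x_N|\le dN^\beta)$ tends to $1-\alpha$. □

This completes the proof of the main theorem. Only the endpoint supplement remains.

**Proof of Theorem 4.** Here the rescaled stopping time has a random limit. We therefore use a joint functional limit, as Blanchet, Glynn and Yang (2026) do for other rules of this kind.

We quote the martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33). Suppose that a square-integrable vector martingale difference array satisfies Lindeberg's condition. Suppose also that its summed conditional covariances converge in probability, at each time, to a continuous deterministic function. Then its partial sum process converges weakly to the continuous Gaussian martingale with that covariance function.

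Put $\zeta_k=h_k^{3/2}(D_k-E_{k-1}D_k)$. The preceding proof still gives (9) and $S_{1n}\to v(\theta)$. In particular,

$$S_{2n}=A+n^{-1}\sum_{k\le n}k^{1/2}\zeta_k+o(1)\quad\text{almost surely.}$$

By (2), almost surely,

$$E_{k-1}\zeta_k^2\to v(\theta)\int K'^2=:2\kappa^2>0,\qquad E_{k-1}(\eta_k\zeta_k)\to v(\theta)\int KK'=0 .$$

The last integral vanishes because $K^2$ and its derivative are both integrable.

For $R>0$, split off from $\zeta_k$ the term $h_k^{3/2}D_k1_{\{|K'(U_k)|>R\}}$. Its second moment is at most $C\int_{|K'|>R}K'^2$, and the remainder has fourth moment $O(h_k^{-2})=o(k)$. Letting first $k$ and then $R$ tend to infinity shows that $E[\zeta_k^2;|\zeta_k|>\epsilon\sqrt k]\to0$ for every $\epsilon>0$. The same holds for $\eta_k$, since $E\eta_k^4=o(k)$.

Let $q=(z/d)^{6/5}$. For $k\le qt$, the weights $q^{-\lambda}k^{\lambda-1/2}$ and $q^{-1}k^{1/2}$ have the three properties of $w_k$ listed before (8). The quoted theorem therefore applies and gives

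$$\big(q^{-\lambda}M_{\lfloor qt\rfloor},\ S_{2,\lfloor qt\rfloor}\big)_{t\ge1}\xrightarrow{\mathcal L}\big(\sigma W_1(t^{2\lambda}),\ A+\kappa W_2(t^2)/t\big)_{t\ge1}, \tag{10}$$

with independent standard Wiener processes $W_1,W_2$. Define

$$N^*=\inf\{n\ge q:S_{2n}\le1/3\},\qquad T=\inf\{t\ge1:A+\kappa W_2(t^2)/t\le1/3\}.$$

By the law of the iterated logarithm at infinity, $T$ is almost surely finite. By the strong Markov property and the same law at zero, the second limit path in (10) goes strictly below $1/3$ in every interval $(T,T+\epsilon)$. Locally uniform convergence to such a path forces convergence of the passage times. The continuous mapping theorem thus gives

$$\big(N^*/q,\ (N^*)^{-\lambda}M_{N^*}\big)\xrightarrow{\mathcal L}\big(T,\ \sigma W_1(T^{2\lambda})/T^\lambda\big).$$

The last variable has law $\mathcal N(0,\sigma^2)$, because $T$ is independent of $W_1$.

By (10), $S_{2n}$ has a continuous limit law. So $s_n$ is bounded in probability, and $N=N(d)$ is almost surely finite. Rule (5) now reads $ns_n+1\le(n/q)^{5/3}$, whence $q\le N\le N^*$.

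If $N<N^*$ and $N\le Rq$, then $S_{2N}>1/3$ and $s_N\le R^{5/3}/q$. For fixed $R$ the probability of this tends to zero, since $S_{1n}\to v(\theta)>0$ and $\max_{q\le n\le Rq}S_{2n}$ is bounded in probability. As $N^*/q$ is tight, $P(N=N^*)\to1$, and Lemma 2 yields (6).

Finally, $dN^{1/3}=zq^{-1/2}(N/q)^{1/3}\to0$ in probability. The limit law in (6) is continuous, so the coverage probability tends to zero. □

## References

[1] Anscombe, F. J. [1952]: *Large-sample theory of sequential estimation.* Proc. Cambridge Philos. Soc. 48, 600–607.

[2] Berger, E. [1980]: *A note on the invariance principle for stochastic approximation in a Hilbert space.* Manuscript, as cited in [7].

[3] Blanchet, J., Glynn, P. and Yang, W. [2026]: *Extending subsampling to sequential stopping.* arXiv:2609.00717.

[4] Brown, B. M. [1971]: *Martingale central limit theorems.* Ann. Math. Statist. 42, 59–66.

[5] Chow, Y. S. and Robbins, H. [1965]: *On the asymptotic theory of fixed-width sequential confidence intervals for the mean.* Ann. Math. Statist. 36, 457–462.

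[6] Fabian, V. [1968]: *On asymptotic normality in stochastic approximation.* Ann. Math. Statist. 39, 1327–1332.

[7] Härdle, W. and Nixdorf, R. [1986]: *Nonparametric sequential estimation of zeros and extrema of regression functions.* Technical Report 133, Center for Stochastic Processes, University of North Carolina.

[8] Helland, I. S. [1982]: *Central limit theorems for martingales with discrete or continuous time.* Scand. J. Statist. 9, 79–94.

[9] Jacod, J. and Shiryaev, A. N. [2003]: *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[10] Karandikar, R. L., Rao, B. V. and Vidyasagar, M. [2025]: *Revisiting stochastic approximation and stochastic gradient descent.* arXiv:2505.11343.

[11] Kersting, G. [1977]: *Almost sure approximation of the Robbins–Monro process by sums of independent random variables.* Ann. Probab. 5, 954–965.

[12] McLeish, D. L. [1976]: *Functional and random central limit theorems for the Robbins–Monro process.* J. Appl. Probab. 13, 148–154.

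[13] Nazin, A. V., Polyak, B. T. and Tsybakov, A. B. [1989]: *Passive stochastic approximation.* Autom. Remote Control 50, 1563–1569.

[14] Ruppert, D. [1982]: *Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise.* Ann. Probab. 10, 178–187.

[15] Walk, H. [1977]: *An invariance principle for the Robbins–Monro process in a Hilbert space.* Z. Wahrsch. 39, 135–150.

[16] Zhang, L.-X. [2016]: *Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs.* arXiv:1602.05708.
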